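\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lk}[1]{\left\|#1\right\|_{L^k}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Anchored Rehearsal: Optimal Generalization\\ from a Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

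\begin{abstract}
Rehearsal limits forgetting in continual learning by retraining on a few stored samples. For $T$ Lipschitz tasks in $\R^n$ that share a minimizer, with $s$ samples stored per task, Peng, Giampouras and Vidal (2023) bounded its total excess risk by $\widetilde O(T\sqrt{n/s})$. This paper determines the optimal dependence on the memory. For independently sampled tasks, we first sharpen their bound to $O(\sqrt{nT/s})$. Our main result concerns convex losses, which may be noisy, nonsmooth and without curvature. We propose \textit{anchored rehearsal}, which keeps two vectors next to the buffer, and prove that its total excess risk is $O(\sqrt{T/m}+\sqrt n/s)$ when each task has $m$ samples. The memory term thus decays quadratically faster and does not grow with $T$. A reweighted variant controls every task separately, and the memory terms are unchanged under arbitrary dependence between tasks. Finally, we prove matching lower bounds on the total excess risk for all learners with the same number of bits of memory, whatever they store.
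\end{abstract}

\section{Introduction}
A continual learner meets its tasks one at a time and must end with a single model that is good for all of them, although it cannot keep all of their data. A standard remedy for the resulting \textit{catastrophic forgetting} is \textit{\textbf{rehearsal}}: keep a small buffer from every task and train on the buffers jointly.

Peng et al.\ (2023, Theorem 3) gave a generalization bound for rehearsal in their \textit{Ideal Continual Learner} framework. Suppose that $T$ tasks have $M$-Lipschitz losses on a set of radius $B$ in $\R^n$, that their risks share a minimizer, and that $s$ samples per task are stored. Then, with probability at least $1-\delta$, the excess risks of the rehearsed model sum to at most
\begin{equation}\label{eq:old}
O\bigg(MB\,T\sqrt{\frac{n\log(s)\log(nT/\delta)}{s}}\bigg).
\end{equation}
Later work has produced information-theoretic bounds (Wen et al., 2025; Gong et al., 2026) and fast rates for well-specified regression with the squared loss (Peng et al., 2026). For general convex losses, the results of Shalev-Shwartz et al.\ (2009) and Carmon et al.\ (2024) reduce the dependence on $n$ but keep the rate $s^{-1/2}$.\footnote{Appendix \ref{app:related} compares these works with ours and identifies the ideas that we borrow.} Two questions remain:
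\begin{enumerate}[label=(Q\arabic*)]
\item\label{Q1} \textit{Can the error decay \textbf{faster} than $s^{-1/2}$ on noisy tasks, without any curvature assumption?} The learner saw many more than $s$ samples of each task, yet \eqref{eq:old} gains nothing from those it discarded.
\item\label{Q2} \textit{Is a buffer of samples the \textbf{best} use of memory?} The same bits could hold selected or synthetic samples, regularizers, projections, or extra parameters.
\end{enumerate}

\myparagraph{Our Contributions} We answer both questions; Table \ref{table} lists the rates.
\begin{itemize}
\item For Lipschitz losses, we improve \eqref{eq:old} by a factor $\sqrt T$ and remove its logarithms in $n$, $s$ and $T$ (\S\ref{sec:plain}). This step is a short chaining argument.
\item For convex losses, we answer \ref{Q1} with \textit{\textbf{anchored rehearsal}}, whose memory term is $\sqrt n/s$ in place of $T\sqrt{n/s}$ (Theorem \ref{thm:main}, the main result). To our knowledge, this is the first guarantee faster than $s^{-1/2}$ for general convex Lipschitz tasks. We also bound each task separately (\S\ref{sec:each}) and allow dependent tasks (\S\ref{sec:dep}).
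\item We answer \ref{Q2} with lower bounds that only count bits (\S\ref{sec:lower}). They show that both rates for the total excess risk are optimal up to constants. In particular, the fast rate is impossible for general nonconvex losses.
\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Losses, excess risk & Peng et al.\ (2023) & This paper & Every learner (\S\ref{sec:lower})\\
\midrule
Lipschitz, total & $\widetilde O(T\sqrt{n/s})$ & $\sqrt{nT/s}$ (Thm.\ \ref{thm:plain}) & $\sqrt{nT/s}$\\
Convex, total & $\widetilde O(T\sqrt{n/s})$ & $\sqrt{T/m}+\sqrt n/s$ (Thm.\ \ref{thm:main}) & $\sqrt{T/m}+\sqrt n/s$\\
Convex, each task & $\widetilde O(\sqrt{n/m})$, all data kept & $\sqrt{\frac{\log T}{m}}+\frac{\sqrt n\log T}{s}$ (Thm.\ \ref{thm:each}) & $\sqrt n/s$\\
\bottomrule
\end{tabular}
\caption{Rates up to constants for $T\ge2$ independent tasks with a shared minimizer, $M=B=1$, constant confidence, and $n\le s\le m/2$. The last column holds under the conditions of Theorem \ref{thm:lower}.}\label{table}
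\end{table}

\section{Rehearsal Basics: Lipschitz Losses}
\subsection{Problem Setup}
Task $t\in\{1,\dots,T\}$ has a loss $\ell_t$, a distribution $\cD_t$, and a dataset $D_t=\{d_{ti}\}_{i=1}^{m_t}$ of i.i.d.\ samples from $\cD_t$. Its risk $R_t(w):=\E_{d\sim\cD_t}\ell_t(w;d)$ is finite on the hypothesis space $\cW\subset\R^n$. Put
\[
c_t^*:=\min_{\cW}R_t,\qquad \cE_t:=R_t-c_t^*,\qquad \cE:=\sum_{t=1}^T\cE_t,\qquad \Delta:=\min_{\cW}\cE .
\]
The \textit{shared multitask model} assumption of Peng et al.\ (2023) is the case $\Delta=0$. Our upper bounds allow any $\Delta$, so they also cover tasks that share a minimizer only approximately.

\begin{assumption}[Bounded and Lipschitz]\label{as:lip}
The set $\cW$ is compact, $\|w\|\le B$ on $\cW$, and every $\ell_t(\cdot;d)$ is $M$-Lipschitz in the Euclidean norm.
\end{assumption}
\begin{assumption}[Independent Tasks]\label{as:ind}
The datasets $D_1,\dots,D_T$ are independent.
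\end{assumption}
The bound \eqref{eq:old} does not need Assumption \ref{as:ind}, and we remove it in \S\ref{sec:dep}.

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, and all selections are taken to be measurable. We state bounds on $\Lk{X}:=(\E|X|^k)^{1/k}$ for integers $k\ge1$. The choice $k=1$ bounds the expectation. The choice $k=\lceil\log(1/\delta)\rceil$ gives confidence $1-\delta$, because $\Pr(|X|>e\Lk{X})\le e^{-k}$.

\subsection{Plain Rehearsal}\label{sec:plain}
Store the first $s_t$ samples of task $t$. \textit{Plain rehearsal} minimizes
\begin{equation}\label{eq:rehearsal}
\widehat L(w):=\sum_{t=1}^T\frac1{s_t}\sum_{i=1}^{s_t}\ell_t(w;d_{ti})
\end{equation}
over $\cW$. The objective of Peng et al.\ (2023) is the case $s_T=m_T$.

\begin{theorem}[Errors of Different Tasks Cancel]\label{thm:plain}
Under Assumptions \ref{as:lip} and \ref{as:ind}, every minimizer $\overline w$ of \eqref{eq:rehearsal} satisfies
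\[
\Lk{\cE(\overline w)}\le\Delta+C\,MB\sqrt{(n+k)\sum\nolimits_{t=1}^T1/s_t}.
\]
\end{theorem}

\section{Anchored Rehearsal: Convex Losses}
\subsection{Background and Problem Setup}
\begin{assumption}[Convexity]\label{as:cvx}
The set $\cW$ is convex with nonempty interior, and every $\ell_t(\cdot;d)$ is convex.
\end{assumption}
We fix a subgradient $\nabla\ell_t(w;d)$ of norm at most $M$ at each $w\in\cW$. Two standard facts describe what a buffer achieves on its own.

\begin{prop}[Baselines]\label{prop:base}
Let $s_t=s$ and $m_t=m$ for all $t$, and let Assumption \ref{as:ind} hold.
\begin{enumerate}[label=(\alph*)]
\item Under Assumptions \ref{as:lip} and \ref{as:cvx}, the minimizer $\overline w$ of $\widehat L(w)+(M/B)\sqrt{T/s}\,\|w\|^2$ over $\cW$ satisfies $\E\,\cE(\overline w)\le\Delta+2MB\sqrt{T/s}$.
\item In the worst case over linear tasks with $\Delta=0$, every learner has $\E\,\cE\ge cMB\sqrt{T/m}$. Every learner that uses only the first $s$ samples of each past task has $\E\,\cE\ge cMB\sqrt{(T-1)/s}$.
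\end{enumerate}
\end{prop}
So $\sqrt{T/m}$ is the optimal rate of multitask learning with all data available. To get below $s^{-1/2}$, a learner must remember something about the samples it discards.

\subsection{Buffer $+$ Two Vectors $\approx$ Multitask Learner}\label{sec:main}
A convex loss is a tangent plane plus a nonnegative remainder. Tangent planes can be added up, so one vector records them for all discarded samples. The buffer then only has to estimate the remainders, and nonnegative quantities with small means are cheap to estimate. The difficulty is to choose points of tangency, or \textit{anchors}, that make the remainders small at a shared minimizer which later tasks have yet to determine. We use the iterates of online gradient descent, whose regret guarantee holds against every point at once.

Let $1\le s_t\le m_t/2$. Fix an integer $k\ge1$ and set
\begin{equation}\label{eq:param}
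s:=\min_ts_t,\qquad A:=\frac{4MB}{s},\qquad \beta:=\frac{\sqrt n}{10kA}.
\end{equation}
For a continuous convex function $H$ on $\cW$, let $p_H$ be the probability density
\[
p_H(w)\propto\exp\Big(-\beta H(w)-\frac{n\|w\|^2}{2B^2}\Big),\qquad w\in\cW .
\]

\begin{definition}[Anchored Rehearsal]\label{def:AR}
Store the first $s_t$ samples of task $t$, and call the others \textit{streamed}. List the stored samples of all tasks as $d_j$, and the streamed samples, in order of arrival, as $z_i$. Write $t(j)$ and $t(i)$ for their respective tasks.
\begin{enumerate}
\item \textit{Stream.} Put $a_i:=1/(m_{t(i)}-s_{t(i)})$ and $\eta_i:=(B/M)(a_1^2+\dots+a_i^2)^{-1/2}$. From a fixed $u_1\in\cW$, run
\[
g_i:=\nabla\ell_{t(i)}(u_i;z_i),\qquad u_{i+1}:=\mathrm{Proj}_{\cW}(u_i-\eta_ia_ig_i).
\]
\item \textit{Anchor.} For each $d_j$, draw an index $i$ independently and uniformly among the streamed indices of its task. Set $y_j:=u_i$ and $\gamma_j:=\nabla\ell_{t(j)}(y_j;d_j)$. Accumulate
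\[
v:=\sum_ia_ig_i-\sum_j\frac{\gamma_j}{s_{t(j)}}.
\]
\item \textit{Rehearse.} Output the mean $\overline w$ of $p_H$, where $H(w):=\widehat L(w)+\ip vw$.
\end{enumerate}
\end{definition}
The anchor indices of a task can be drawn before its stream starts, so the method makes one pass and need not keep $y_j$ or $\gamma_j$. Between tasks it holds the buffer, the current iterate, the vector $v$, and one scalar for the stepsize. It does not need to know $T$ in advance.

\begin{theorem}[Main Result]\label{thm:main}
Under Assumptions \ref{as:lip}--\ref{as:cvx}, anchored rehearsal satisfies
\[
\Lk{\cE(\overline w)}\le6\Delta+C\,MB\bigg(\sqrt{k\sum\nolimits_{t=1}^T1/m_t}+\frac{k\sqrt n}{s}\bigg).
\]
In particular, if the tasks share a minimizer and $k=\lceil\log(1/\delta)\rceil$, then with probability at least $1-\delta$,
\[
\sum_{t=1}^TR_t(\overline w)\le\sum_{t=1}^Tc_t^*+C\,MB\bigg(\sqrt{k\sum\nolimits_{t=1}^T1/m_t}+\frac{k\sqrt n}{s}\bigg).
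\]
\end{theorem}

\begin{remark}[Square-Root Memory Suffices]
Let $M=B=k=1$ and $m_t=m$. To make the memory term at most $\epsilon$, the bound \eqref{eq:old} asks for about $nT^2/\epsilon^2$ samples per task, whereas Theorem \ref{thm:main} asks for about $\sqrt n/\epsilon$. The rate of multitask learning is reached once $Ts\ge\sqrt{nTm}$. For fixed $n$, this threshold grows as the square root of the total amount of data.
\end{remark}

The proof works with the decomposition described above. With $h:=\sum_ia_ig_i$, define
\begin{equation}\label{eq:Fhat}
\begin{aligned}
f_0(w)&:=\ip hw-\min_{u\in\cW}\ip hu,\\
f_j(w)&:=\frac{\ell_{t(j)}(w;d_j)-\ell_{t(j)}(y_j;d_j)-\ip{\gamma_j}{w-y_j}}{s_{t(j)}},
\end{aligned}
\qquad\qquad \widehat F:=f_0+\sum_{j\ge1}f_j .
\end{equation}
All summands are nonnegative and convex, and $\widehat F$ equals $\widehat L+\ip v\cdot$ up to a constant. We show that $\widehat F$ is small at the shared minimizer. We then show that the population counterpart of $\widehat F$, evaluated at $\overline w$, is controlled by a constant multiple of the training error.

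\subsection{Reweighting Protects Every Task}\label{sec:each}
Peng et al.\ (2023, Theorem 2) bound each $\cE_t$ by $\widetilde O(MB\sqrt{n/m_t})$, using a constrained learner that keeps all the data. For convex losses, a buffer and one vector per task give a stronger guarantee. Suppose that we know numbers $\epsilon_t\ge0$ such that
\begin{equation}\label{eq:approx}
\text{some }w^\circ\in\cW\text{ satisfies }\cE_t(w^\circ)\le\epsilon_t\text{ for all }t .
\end{equation}
If the tasks share a minimizer, we take $\epsilon_t=0$.

\begin{definition}[Reweighted Anchored Rehearsal]\label{def:RAR}
Apply steps 1 and 2 of Definition \ref{def:AR} to each task separately, and let $\widehat F_t$ be the resulting function \eqref{eq:Fhat}. It is determined by the buffer of task $t$, one vector and one scalar. With the parameters \eqref{eq:param}, put
\[
\xi_t:=\epsilon_t+15MB\sqrt{2k/m_t},\qquad\theta_t:=2\xi_t+kA,\qquad\tau:=2k\sqrt nA .
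\]
Let $q\in[0,1]^T$ maximize the strictly concave function
\begin{equation}\label{eq:dual}
-\frac1\beta\log\int_{\cW}\exp\Big(-\beta\sum_tq_t\big(\widehat F_t(w)-\theta_t\big)-\frac{n\|w\|^2}{2B^2}\Big)dw-\frac\tau2\|q\|^2 .
\end{equation}
Output the mean $\overline w$ of $p_H$, where $H:=\sum_tq_t\widehat F_t$.
\end{definition}
The weights $q_t$ are damped Lagrange multipliers for the constraints $\E_{p_H}\widehat F_t\le\theta_t$.

\begin{theorem}[No Task Is Forgotten]\label{thm:each}
Suppose that Assumptions \ref{as:lip}--\ref{as:cvx} and \eqref{eq:approx} hold, and let $k=\lceil\log(6T/\delta)\rceil$. With probability at least $1-\delta$, reweighted anchored rehearsal satisfies
\[
\cE_t(\overline w)\le C\epsilon_t+C\,MB\bigg(\sqrt{\frac k{m_t}}+\frac{k\sqrt n}{s}\bigg)\qquad\text{for all }t=1,\dots,T.
\]
\end{theorem}

\subsection{Dependent Tasks Need No Extra Memory}\label{sec:dep}
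The \textit{resampled} version of a learner replaces $D_t$, when it arrives, by $m_t$ independent uniform draws from $D_t$.

\begin{corollary}[Arbitrary Dependence]\label{cor:dep}
Drop Assumption \ref{as:ind} and use the resampled learners. For a suitable absolute constant $C_1$, put $\kappa_t:=C_1MB\sqrt{(n+k)/m_t}$. Then Theorems \ref{thm:plain} and \ref{thm:main} hold with $C\sum_t\kappa_t$ added to their bounds. Theorem \ref{thm:each} holds with $\epsilon_t$ replaced by $\epsilon_t+\kappa_t$, both in the learner and in the bound.
\end{corollary}
The added term does not involve the buffer, and its order is at most that of \eqref{eq:old} when \textit{every} sample is stored. In the sampling model of Peng et al.\ (2023), with $M=B=k=1$ and $\Delta=0$, we therefore get $O(T\sqrt{n/m}+\sqrt{nT/s})$ under their assumptions and $O(T\sqrt{n/m}+\sqrt n/s)$ under convexity.

\section{Rehearsal $=$ Optimal Use of Memory}\label{sec:lower}
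\begin{definition}[$Q$-Bit Learner]
A $Q$-bit learner knows $\cW$ and the losses, and has a random seed and unlimited computation. During task $t$ it is given the distribution $\cD_t$ itself. It passes one of at most $2^Q$ states from each task to the next, and outputs $\overline w\in\cW$ after task $T$.
\end{definition}
We say that samples have $b$ bits if each task has a sample space of size at most $2^b$. A buffer with $s$ samples per task then occupies at most $Tsb$ bits.

\begin{theorem}[Lower Bounds for All Learners]\label{thm:lower}
Let $T\ge2$, $s\ge1$, $b\ge2\log_2(1216\,Ts)$ and $n\ge32\log(20\,Tsb)$ be integers. For each of the four bounds below, there are a set $\cW\subset\R^n$ and losses on $b$-bit samples that satisfy the stated assumptions and have the following property. For every $Tsb$-bit learner, the bound holds for some distributions with $\Delta=0$.
\begin{enumerate}[label=(\alph*)]
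\item Under Assumption \ref{as:lip}:
\[
\E\,\cE(\overline w)\ge cMB\min\big\{T,\sqrt{nT/s}\big\},\qquad \E\max_t\cE_t(\overline w)\ge cMB\min\big\{1,\sqrt{n/s}\big\}.
\]
\item Under Assumptions \ref{as:lip} and \ref{as:cvx}:
\[
\E\,\cE(\overline w)\ge cMB\min\big\{\sqrt{T/s},\sqrt n/s\big\},\qquad \E\max_t\cE_t(\overline w)\ge cMB\min\big\{1/\sqrt s,\sqrt n/s\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Minimax Rates]\label{cor:minimax}
Suppose that $(T,2s,b,n)$ satisfies the conditions of Theorem \ref{thm:lower}, that $m\ge2s$, and that $Tsb\ge Cn\log(2Ts)$. Consider independent tasks with a shared minimizer and $b$-bit samples, and learners that see $m$ samples per task and carry $2Tsb$ bits between tasks. For the worst $\cW$ and losses, the minimax value of $\E\,\cE(\overline w)/(MB)$ is, up to absolute constants,
\[
\min\bigg\{T,\sqrt{\frac{nT}s}\bigg\}\ \text{ for Lipschitz tasks},\qquad
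\sqrt{\frac Tm}+\min\bigg\{\sqrt{\frac Ts},\frac{\sqrt n}s\bigg\}\ \text{ for convex tasks}.
\]
\end{corollary}
The last condition only asks that the memory can hold two rounded vectors.

\begin{remark}[Selected $=$ Random, in the Worst Case]
Peng et al.\ (2023) observed that their upper bound gives no credit to sample selection. Corollary \ref{cor:minimax} shows that this is not an artifact of their analysis. In its range of parameters, no method of selecting, distilling or compressing data beats the random buffers above by more than a constant factor in the worst case.
\end{remark}

\section{Conclusion}
With $Ts\ge n$ stored samples, limited memory costs $\sqrt{nT/s}$ in total excess risk for Lipschitz tasks and $\sqrt n/s$ for convex tasks. Plain rehearsal attains the first rate, and anchored rehearsal attains the second.

The results have limitations. We analyze the exact mean of a log-concave density. It can be approximated by sampling (Lov\'asz and Vempala, 2007), but this is costlier than ordinary training. We do not know whether the logarithmic factor $k$ in the memory terms of Theorems \ref{thm:main} and \ref{thm:each} is needed for these learners. The lower bounds concern outputs in $\cW$ and require $n$ and $b$ to be at least logarithmic in the memory size. Being worst-case statements, they leave room for faster rates on structured nonconvex models.

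\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item S.~Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \textit{GAFA}, 2000.
\item D.~Carmon, R.~Livni and A.~Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. \textit{AISTATS}, 2024. arXiv:2311.05398.
\item L.~Chamon, S.~Paternain, M.~Calvo-Fullana and A.~Ribeiro. Constrained learning with non-convex losses. \textit{IEEE Trans.\ Inf.\ Theory}, 2022.
\item X.~Chen, C.~Papadimitriou and B.~Peng. Memory bounds for continual learning. \textit{FOCS}, 2022. arXiv:2204.10830.
\item C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Preserving statistical validity in adaptive data analysis. \textit{STOC}, 2015.
\item V.~Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. \textit{NeurIPS}, 2016.
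\item T.~Gong, Z.~Zhang, W.~Wen and Y.-J.~Liu. Understanding replay generalization in continual learning: a layer-wise information-theoretic analysis. arXiv:2608.11690, 2026.
\item S.~Gopi, Y.~T.~Lee and D.~Liu. Private convex optimization via exponential mechanism. \textit{COLT}, 2022.
\item A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme and D.~Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
\item R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \textit{NeurIPS}, 2013.
\item M.~Jordan, J.~Lee and Y.~Yang. Communication-efficient distributed statistical inference. \textit{JASA}, 2019.
\item A.~Kalai and S.~Vempala. Simulated annealing for convex optimization. \textit{Math.\ Oper.\ Res.}, 2006.
\item B.~Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \textit{Izv.\ Akad.\ Nauk SSSR}, 1977.
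\item W.~Lin et al. An effective dynamic gradient calibration method for continual learning. \textit{ICML}, 2024. arXiv:2407.20956.
\item L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \textit{Random Structures \& Algorithms}, 2007.
\item F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \textit{J.\ Funct.\ Anal.}, 2000.
\item R.~Paes Leme, C.~Podimata and J.~Schneider. Corruption-robust contextual search through density updates. \textit{COLT}, 2022.
\item L.~Peng, P.~Giampouras and R.~Vidal. The Ideal Continual Learner: an agent that never forgets. \textit{ICML}, 2023. arXiv:2305.00316.
\item L.~Peng, U.~K.~R.~Tadipatri, Z.~Xu, E.~Eaton and R.~Vidal. Recovery guarantees for continual learning of dependent tasks: memory, data-dependent regularization, and data-dependent weights. arXiv:2604.17578, 2026.
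\item I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \textit{Ann.\ Probab.}, 1994.
\item S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
\item S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan. Stochastic convex optimization. \textit{COLT}, 2009.
\item R.~Vershynin. \textit{High-Dimensional Probability}, first edition. Cambridge University Press, 2018.
\item W.~Wen et al. Information-theoretic generalization bounds of replay-based continual learning. arXiv:2507.12043, 2025.
\item M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \textit{ICML}, 2003.
\end{list}}

\appendix
\section{Guide to the Appendix}
Appendix \ref{app:related} discusses related works. Appendix \ref{app:tools} states the four external inequalities that we use and proves the lemmas. Appendix \ref{app:proofs} proves the results of the main text in their order of appearance.

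\section{Related Works}\label{app:related}
\myparagraph{Theory of Rehearsal} Our starting point is Peng et al.\ (2023). Its closest successor is Peng et al.\ (2026), who study squared-loss regression with a common true predictor, sub-Gaussian noise, moment conditions, and an autoregressive dependence between tasks. Their error is inversely proportional to the number of samples available for replay. That rate relies on the regression model, since Proposition \ref{prop:base}(b) rules it out for replay of a fixed buffer under general convex losses. Neither setting contains the other. Wen et al.\ (2025) and Gong et al.\ (2026) bound generalization gaps by information quantities that depend on the training algorithm.

\myparagraph{Linear Corrections} Correcting a subsample by a gradient computed on more data is the idea behind variance reduction (Johnson and Zhang, 2013) and surrogate likelihoods (Jordan et al., 2019). Lin et al.\ (2024) apply variance reduction to replay gradients. Carmon et al.\ (2024) split a convex loss into a linear part and a nonnegative remainder in order to analyze empirical risk minimization, with the unknown population minimizer as the point of tangency. We borrow this split. What we add is the use of random online iterates as anchors, which turns the split into an algorithm and bounds the remainders by regret (Lemma \ref{lem:reduce}).

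\myparagraph{Small-Loss Bounds and Gibbs Densities} A factor $\sqrt n$ is known to be optimal in realizable and small-loss \textit{online} problems (Gupta et al., 2026; Sakaue, 2026), so we do not claim it as new for noiseless tasks. Those results do not give fast rates for noisy losses. Sakaue's algorithm could be run on the remainders $f_j$ after our reduction, but this would take a stored vector for every stored sample. Lemma \ref{lem:gen} lets us work with their sum only. Centroids of log-concave densities were used for small-loss bounds by Paes Leme et al.\ (2022). Stability of Gibbs densities with a Gaussian factor is central to Gopi et al.\ (2022). Bounding a $k$-th moment by replacing $k$ samples follows Dwork et al.\ (2015), and multipliers as task weights come from constrained learning (Chamon et al., 2022).

\myparagraph{Memory Lower Bounds} Chen et al.\ (2022) prove that realizable classification with VC dimension $d$ and per-task error $\epsilon$ needs $\Omega(Tdb/\epsilon)$ bits, even for improper learners. We follow their plan of letting a late task reveal which part of the past matters. For outputs in $\cW$ and $M=B=1$, Theorem \ref{thm:lower} gives $\Omega(Tnb/\epsilon^2)$ bits for noisy Lipschitz tasks, and $\Omega(T\sqrt n\,b/\epsilon)$ bits for convex tasks with $\epsilon\le c/\sqrt n$. Switching convex losses on through nearly orthogonal directions is a device of Feldman (2016). Our nonconvex instance uses a representation in the style of Kashin (1977).

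\section{Tools}\label{app:tools}
Besides textbook inequalities (Hoeffding, Pinsker, symmetrization and contraction), we use the following.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \textit{Chaining} (Vershynin, 2018, Theorem 8.1.6). Suppose that $\|X(w)-X(w')\|_{\psi_2}\le K\|w-w'\|$ on $\cW$, and let $\mathcal N(\epsilon)$ be the covering number of $\cW$. For $x\ge0$, with probability at least $1-2e^{-x^2}$,
\[
\sup_{w,w'}|X(w)-X(w')|\le CK\Big(\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+x\,\mathrm{diam}(\cW)\Big).
\]
\item\label{F2} \textit{Martingales} (Pinelis, 1994, Theorem 3.5). If $X_i$ are martingale differences in a Euclidean space and $\|X_i\|\le c_i$, then $\Pr\big(\|\sum_iX_i\|>\sqrt{2x\sum_ic_i^2}\big)\le2e^{-x}$.
\item\label{F3} \textit{Transport} (Bobkov and Ledoux, 2000; Otto and Villani, 2000). Let $p\propto e^{-U}$ on a convex body, where $U-\alpha\|\cdot\|^2/2$ is convex. For every density $p'$ and every $\Lambda$-Lipschitz $\phi$, we have $|\E_p\phi-\E_{p'}\phi|\le\Lambda\sqrt{2\KL(p'\|p)/\alpha}$.
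\item\label{F4} \textit{Gr\"unbaum's inequality} (Lov\'asz and Vempala, 2007, Lemma 5.12). A log-concave density gives mass at least $1/e$ to every closed halfspace that contains its mean.
\end{enumerate}

\begin{lemma}[Uniform Deviation]\label{lem:chain}
Under Assumption \ref{as:lip}, let $d_j\sim\cD_{t(j)}$ be independent, and let $X(w):=\sum_j\lambda_j\big(\ell_{t(j)}(w;d_j)-R_{t(j)}(w)\big)$ for fixed weights $\lambda_j$. Then, for an absolute constant $C_0$,
\[
\Lk{\sup\nolimits_{w,w'}|X(w)-X(w')|}\le C_0MB\sqrt{(n+k)\sum\nolimits_j\lambda_j^2}.
\]
\end{lemma}
\begin{proof}
The increment $X(w)-X(w')$ is a sum of independent centered terms bounded by $2M|\lambda_j|\|w-w'\|$. By Hoeffding's inequality, \ref{F1} applies with $K=CM(\sum_j\lambda_j^2)^{1/2}$. We have $\mathcal N(\epsilon)\le(1+2B/\epsilon)^n$, and $\mathcal N(\epsilon)=1$ for $\epsilon\ge2B$, so the integral is at most $CB\sqrt n$. Integrating the tail gives the claim.
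\end{proof}

The remaining lemmas use Assumptions \ref{as:lip}--\ref{as:cvx} and the parameters \eqref{eq:param}. The iterates $u_i$ depend only on the streamed samples. Conditionally on those samples, $f_0$ in \eqref{eq:Fhat} is therefore fixed and $f_1,f_2,\dots$ are independent. Each $f_j$ with $j\ge1$ is nonnegative, convex, $(2M/s)$-Lipschitz and zero at $y_j$, so it takes values in $[0,A]$. Consequently,
\begin{equation}\label{eq:replace}
\text{replacing $k$ of the $f_j$ changes $\widehat F$ by a $(kA/B)$-Lipschitz function $\phi$ with }|\phi|\le kA.
\end{equation}
Let $F(w)$ be the conditional expectation of $\widehat F(w)$ given the streamed samples, and let $V:=\sum_ia_i^2\le2\sum_t1/m_t$.

\begin{lemma}[Regret Bounds the Remainders]\label{lem:reduce}
Fix $w^\circ\in\cW$. There is a function $Z\ge0$ of the streamed samples such that $\Pr(Z>15MB\sqrt{Vx})\le4e^{-x}$ for all $x\ge1$, and
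\[
F(w^\circ)\le\cE(w^\circ)+Z,\qquad\cE(w)\le\cE(w^\circ)+F(w)+Z\quad\text{for all }w\in\cW .
\]
\end{lemma}
\begin{proof}
We begin with the usual regret calculation (Zinkevich, 2003). Projection is nonexpansive, so for every $u\in\cW$,
\[
a_i\ip{g_i}{u_i-u}\le\frac{\|u_i-u\|^2-\|u_{i+1}-u\|^2}{2\eta_i}+\frac{\eta_ia_i^2M^2}2 .
\]
The numbers $1/\eta_i$ increase to $M\sqrt V/B$, distances are at most $2B$, and $\sum_ia_i^2(a_1^2+\dots+a_i^2)^{-1/2}\le2\sqrt V$. Summing gives
\begin{equation}\label{eq:regret}
\max_{u\in\cW}\sum_ia_i\ip{g_i}{u_i-u}\le3MB\sqrt V .
\end{equation}
Let $\bar g_i:=\E[g_i\mid z_1,\dots,z_{i-1}]$ and $\bar h:=\sum_ia_i\bar g_i$. Averaging $f_j$ over $d_j$ and its anchor index, and summing over $j$, we find
\begin{equation}\label{eq:F}
F(w)=f_0(w)+\sum_ia_i\big(R_{t(i)}(w)-R_{t(i)}(u_i)-\ip{\bar g_i}{w-u_i}\big).
\end{equation}
Put $\Xi:=\sum_ia_i\ip{\bar g_i-g_i}{u_i-w^\circ}$ and $Z:=3MB\sqrt V+|\Xi|+2B\|h-\bar h\|$. The martingales $\Xi$ and $2B(h-\bar h)$ both have increments bounded by $4MBa_i$. By \ref{F2}, $Z\le(3+8\sqrt{2x})MB\sqrt V$ with probability at least $1-4e^{-x}$. This gives the tail bound.

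Rearranging \eqref{eq:F} at $w^\circ$ yields
\[
F(w^\circ)=\max_{u\in\cW}\sum_ia_i\ip{g_i}{u_i-u}+\Xi+\sum_ia_i\big(R_{t(i)}(w^\circ)-R_{t(i)}(u_i)\big).
\]
The $a_i$ sum to one within each task and $R_t(u_i)\ge c_t^*$, so the last sum is at most $\cE(w^\circ)$. With \eqref{eq:regret}, this proves the first inequality. Equation \eqref{eq:F} also gives
\[
\cE(w)-\cE(w^\circ)=F(w)-F(w^\circ)-\ip{h-\bar h}{w-w^\circ}.
\]
Since $F(w^\circ)\ge0$, the second inequality follows.
\end{proof}

\begin{lemma}[Gibbs Densities]\label{lem:gibbs}
Let $H,H'$ be continuous and convex on $\cW$. Put $p:=p_H$, $p':=p_{H'}$ and
\[
J:=\beta\big(\E_p[H'-H]-\E_{p'}[H'-H]\big).
\]
\begin{enumerate}[label=(\alph*)]
\item $\E_pH\le H(w^\circ)+15k\sqrt nA$ for every $w^\circ\in\cW$.
\item $J\ge0$ and $\TV(p,p')\le\sqrt J/2$. Every $\Lambda$-Lipschitz $\phi$ satisfies $|\E_p\phi-\E_{p'}\phi|\le\Lambda B\sqrt{J/n}$. For $\Lambda=kA/B$, this reads $\beta|\E_p\phi-\E_{p'}\phi|\le\sqrt J/10$.
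\item If $\TV(p,p')\le1/10$, then the mean $\mu$ of $p$ satisfies $f(\mu)\le4\,\E_{p'}f$ for every convex $f:\cW\to[0,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This bound is standard (cf.\ Kalai and Vempala, 2006). Write $p\propto e^{-U}$ with $U:=\beta H+n\|\cdot\|^2/(2B^2)$. For $\lambda\in(0,1)$, the map $w\mapsto\lambda w+(1-\lambda)w^\circ$ sends $\cW$ into itself. By convexity of $U$,
\[
\int_\cW e^{-U}\ge\lambda^n\int_\cW e^{-\lambda U(w)-(1-\lambda)U(w^\circ)}dw .
\]
Divide by the left side and apply Jensen's inequality to get $1\ge\lambda^n\exp\big((1-\lambda)(\E_pU-U(w^\circ))\big)$. Taking logarithms and letting $\lambda\to1$ gives $\E_pU\le U(w^\circ)+n$. Hence $\E_pH\le H(w^\circ)+3n/(2\beta)$, and $3n/(2\beta)=15k\sqrt nA$.

(b) The normalizing constants cancel in $\KL(p\|p')+\KL(p'\|p)$, and this sum equals $J$. So one of the two divergences is at most $J/2$. Apply Pinsker's inequality and \ref{F3} to that one. Both densities satisfy the hypothesis of \ref{F3} with $\alpha=n/B^2$.

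(c) The point $\mu$ is interior to $\cW$, so $f$ has a subgradient there. Thus $f\ge f(\mu)$ on the intersection of $\cW$ with a closed halfspace containing $\mu$. By \ref{F4}, this set has $p'$-mass at least $1/e-1/10>1/4$. Elsewhere $f\ge0$.
\end{proof}

For $x_1,\dots,x_S\in[0,A]$ we will use the inequality
\begin{equation}\label{eq:distinct}
\Big(\sum_jx_j-kA\Big)_+^k\le\sum_I\prod_{j\in I}x_j\le\Big(\sum_jx_j\Big)^k,
\end{equation}
where $I$ ranges over ordered $k$-tuples of distinct indices. For the first inequality, sum over one index at a time and note that each such sum omits fewer than $k$ terms. The second follows by expanding the power.

\begin{lemma}[Multiplicative Generalization]\label{lem:gen}
Let $f_0\ge0$ be a fixed convex function, and let $f_1,\dots,f_S:\cW\to[0,A]$ be independent random convex functions. Put $\widehat F:=\sum_{j\ge0}f_j$ and $F:=\E\widehat F$. Let $p=p_H$, where $H$ is determined by $f_1,\dots,f_S$ and by additional randomness independent of them. Suppose that replacing any $k$ of the $f_j$ changes $p$ by at most $1/10$ in total variation. Then the mean $\mu$ of $p$ satisfies
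\[
\Lk{F(\mu)}\le kA+5\Lk{\E_p\widehat F}.
\]
\end{lemma}
\begin{proof}
Let $\bar f_j:=\E f_j$, and let $f_1',\dots,f_S'$ be independent copies of $f_1,\dots,f_S$. For a tuple $I$ as in \eqref{eq:distinct}, let $p^I$ be the density obtained by using $f_j'$ in place of $f_j$ for all $j\in I$. Then
\[
\E\prod_{j\in I}\bar f_j(\mu)=\E\prod_{j\in I}f_j'(\mu)\le4^k\,\E\prod_{j\in I}\E_{p^I}f_j'=4^k\,\E\prod_{j\in I}\E_pf_j .
\]
The first step uses the independence of the $f_j'$ from each other and from $\mu$. The second is Lemma \ref{lem:gibbs}(c). The third holds because exchanging $f_j$ and $f_j'$ for $j\in I$ preserves the joint distribution. Summing over $I$ and using both sides of \eqref{eq:distinct}, we obtain
\[
\Lk{\Big(\sum\nolimits_{j\ge1}\bar f_j(\mu)-kA\Big)_+}\le4\Lk{\E_p\widehat F}.
\]
It remains to add $f_0(\mu)\le\E_pf_0\le\E_p\widehat F$, which holds by Jensen's inequality.
\end{proof}

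\section{Proofs}\label{app:proofs}
\begin{proof}[Proof of Theorem \ref{thm:plain}]
Let $w^\circ$ minimize $\cE$, and put $X:=\widehat L-\sum_tR_t$. Since $\widehat L(\overline w)\le\widehat L(w^\circ)$, we have $\cE(\overline w)-\Delta\le X(w^\circ)-X(\overline w)$. Apply Lemma \ref{lem:chain} with $\lambda_j=1/s_{t(j)}$, for which $\sum_j\lambda_j^2=\sum_t1/s_t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:base}]
(a) This is the stability argument of Shalev-Shwartz et al.\ (2009). The objective is $\lambda$-strongly convex with $\lambda:=(2M/B)\sqrt{T/s}$, so replacing one sample moves $\overline w$ by at most $2M/(s\lambda)$. Exchanging each of the $Ts$ samples in turn with an independent copy gives
\[
\E\Big[\sum_tR_t(\overline w)-\widehat L(\overline w)\Big]\le\frac{2TM^2}{s\lambda}.
\]
Also $\E\widehat L(\overline w)\le\min_\cW\sum_tR_t+\lambda B^2/2$. Each of the two error terms equals $MB\sqrt{T/s}$.

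(b) Let $\cW$ be the ball of radius $B$. Give $T'$ tasks the loss $Mdw_1$, where $d\in\{\pm1\}$ has mean $\sigma\epsilon$ for a common unknown sign $\sigma$. Give any remaining task the zero loss and uninformative samples. Suppose the learner uses $N$ samples from the $T'$ tasks, and let $\epsilon:=1/(4\sqrt N)$. The two laws of these samples have divergence at most $3N\epsilon^2$, hence total variation distance at most $1/2$. For one value of $\sigma$, we therefore have $\sigma\overline w_1\ge0$ with probability at least $1/4$. On this event $\cE(\overline w)\ge T'MB\epsilon$. Take $(T',N)=(T,Tm)$ for the first claim and, if $T\ge2$, $(T',N)=(T-1,(T-1)s)$ for the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $w^\circ$ minimize $\cE$, and condition on the streamed samples. The output $\overline w$ is the mean of $p:=p_{\widehat F}$. Replacing $k$ of the $f_j$ gives a density $p'=p_{\widehat F+\phi}$, with $\phi$ as in \eqref{eq:replace}. By Lemma \ref{lem:gibbs}(b),
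\[
J=\beta(\E_p\phi-\E_{p'}\phi)\le\sqrt J/10 .
\]
Thus $\sqrt J\le1/10$ and $\TV(p,p')\le1/20$, so Lemma \ref{lem:gen} applies.

Next, apply \eqref{eq:distinct} to the independent variables $f_j(w^\circ)$ and take expectations. This gives $\|\widehat F(w^\circ)\|_{L^k}\le F(w^\circ)+kA$. Lemmas \ref{lem:gen} and \ref{lem:gibbs}(a) now yield, conditionally,
\[
\Lk{F(\overline w)}\le kA+5\big(F(w^\circ)+kA+15k\sqrt nA\big)\le5F(w^\circ)+81k\sqrt nA .
\]
Using both inequalities of Lemma \ref{lem:reduce} and removing the conditioning, we get
\[
\Lk{\cE(\overline w)}\le6\Delta+6\Lk{Z}+81k\sqrt nA .
\]
The tail bound on $Z$ implies $\Lk Z\le CMB\sqrt{kV}$. Substituting $V\le2\sum_t1/m_t$ and $A=4MB/s$ proves the first claim. Markov's inequality gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:each}]
Let $F_t$ be the conditional expectation of $\widehat F_t$ given the streamed samples. Apply Lemma \ref{lem:reduce} to each task separately, with $w^\circ$ from \eqref{eq:approx} and $x=k$. With probability at least $1-4Te^{-k}$,
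\begin{equation}\label{eq:good}
F_t(w^\circ)\le\xi_t\quad\text{and}\quad\cE_t(w)\le F_t(w)+\xi_t\qquad\text{for all $t$ and all }w\in\cW .
\end{equation}
Condition on streamed samples for which \eqref{eq:good} holds. Put $p:=p_H$ and $x_t:=\E_p\widehat F_t$. The derivative of \eqref{eq:dual} in $q_t$ is $x_t-\theta_t-\tau q_t$, so
\begin{equation}\label{eq:clip}
q_t=\mathrm{Proj}_{[0,1]}\big((x_t-\theta_t)/\tau\big).
\end{equation}

\textit{Step 1: training error.} Let $\Gamma:=\sum_t(\widehat F_t(w^\circ)-\theta_t)_+$. Lemma \ref{lem:gibbs}(a) gives
\[
\sum_tq_t(x_t-\theta_t)\le\Gamma+15k\sqrt nA .
\]
By \eqref{eq:clip}, every summand on the left is nonnegative. If $q_t=1$, this inequality therefore bounds $x_t-\theta_t$. If $q_t<1$, then $x_t-\theta_t<\tau$. In both cases,
\begin{equation}\label{eq:train}
0\le x_t\le\theta_t+\Gamma+15k\sqrt nA .
\end{equation}
Since $e^y\le1+2y$ on $[0,1]$, independence and \eqref{eq:good} give $\E\exp(\widehat F_t(w^\circ)/A)\le\exp(2\xi_t/A)$. The $\widehat F_t$ are independent, so $\E e^{\Gamma/A}\le(1+e^{-k})^T\le e$. From $y^k\le(k/e)^ke^y$ for $y\ge0$, we conclude that $\Lk\Gamma\le kA$.

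\textit{Step 2: stability.} Fix $t$ and replace $k$ of the summands of $\widehat F_t$. Then $\widehat F_t$ becomes $\widehat F_t+\phi$, with $\phi$ as in \eqref{eq:replace}, and the other tasks are unchanged. Mark the new quantities with primes. We have
\[
\E_pH=\ip qx,\quad\E_pH'=\ip{q'}x+q_t'\E_p\phi,\quad\E_{p'}H'=\ip{q'}{x'},\quad\E_{p'}H=\ip q{x'}-q_t\E_{p'}\phi .
\]
Therefore
\[
J/\beta=-\ip{q'-q}{x'-x}+(q_t'-q_t)\E_p\phi+q_t(\E_p\phi-\E_{p'}\phi).
\]
By \eqref{eq:clip}, each coordinate of $q$ is a fixed nondecreasing $(1/\tau)$-Lipschitz function of the same coordinate of $x$. Hence $\ip{q'-q}{x'-x}\ge\tau\|q'-q\|^2$. The first two terms thus sum to at most $\max_{y\ge0}(kAy-\tau y^2)=(kA)^2/(4\tau)$. Lemma \ref{lem:gibbs}(b) bounds the third, and we obtain
\[
J\le\frac{\beta(kA)^2}{4\tau}+\frac{\sqrt J}{10}=\frac1{80}+\frac{\sqrt J}{10}.
\]
This forces $\sqrt J\le1/5$, and so $\TV(p,p')\le1/10$.

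\textit{Step 3: generalization.} Apply Lemma \ref{lem:gen} to task $t$, with the other tasks as the additional randomness. By \eqref{eq:train},
\[
\Lk{F_t(\overline w)}\le kA+5\big(\theta_t+kA+15k\sqrt nA\big)\le10\xi_t+86k\sqrt nA .
\]
By Markov's inequality and a union bound, $F_t(\overline w)\le e(10\xi_t+86k\sqrt nA)$ for all $t$, except with probability $Te^{-k}$. Together with \eqref{eq:good}, this proves the theorem with failure probability at most $5Te^{-k}\le5\delta/6$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dep}]
Let $L_t$ be the empirical risk on all of $D_t$. Put $\widehat\cE_t:=L_t-\min_\cW L_t$ and
\[
\omega_t:=\sup_{w,w'}|(L_t-R_t)(w)-(L_t-R_t)(w')|.
\]
Then $|\widehat\cE_t-\cE_t|\le\omega_t$ on $\cW$. Lemma \ref{lem:chain}, applied to task $t$ alone, gives $\Lk{\omega_t}\le\kappa_t/e$ if we set $C_1:=eC_0$.

Given $D_1,\dots,D_T$, the resampled datasets are independent, and their tasks have risks $L_t$. Their value of $\Delta$ is at most $\Delta+\sum_t\omega_t$. Apply Theorem \ref{thm:plain} or \ref{thm:main} conditionally, and then pass from $\widehat\cE_t$ to $\cE_t$. This adds at most $7\sum_t\omega_t$, whose $L^k$ norm is at most $7\sum_t\kappa_t$ by the triangle inequality.

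For Theorem \ref{thm:each}, we have $\omega_t\le\kappa_t$ for all $t$, except with probability $Te^{-k}\le\delta/6$. On this event, \eqref{eq:approx} holds for the resampled tasks with $\epsilon_t+\kappa_t$ in place of $\epsilon_t$. The preceding proof applies conditionally and fails with probability at most $5\delta/6$. Finally, $\cE_t\le\widehat\cE_t+\kappa_t$ on the same event.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By rescaling the variable and the losses, it suffices to give instances in which $M$ and $B$ are absolute constants. The early \textit{storage} tasks will encode many random sign vectors, each of which determines a minimizer. A late \textit{query} task will ask for one of them.

\textit{Step 1: parameters.} For the bounds on $\cE$, let $(G,S):=(1,Ts)$. For the bounds on $\max_t\cE_t$, let $(G,S):=(T-1,2s)$. In both cases $S\le Ts\le GS\le2Ts$. Put $Q:=Tsb$ and
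\[
\nu:=\min\{\lfloor n/32\rfloor,S\},\qquad r:=\lceil18S/\nu\rceil,\qquad b':=\lfloor b/2\rfloor .
\]
Then $\nu\ge\min\{n,S\}/64$ and $18S\le r\nu\le19S$. A \textit{key} is a triple $\pi=(g,l,j)\in[G]\times[b']\times[r]$. By the hypotheses on $b$ and $n$, the number $N=Gb'r$ of keys satisfies
\begin{equation}\label{eq:count}
N\nu\ge6Q,\qquad N\le19\,Tsb\le\min\{e^{n/32},2^b\},\qquad\text{and also}\qquad64\,r\nu\,2^{b'}\le2^b .
\end{equation}
Draw independent uniform vectors $\sigma_\pi\in\{\pm1\}^\nu$, one for each key, and an independent uniform key $\pi^*=(g^*,l^*,j^*)$.

We will construct $G$ storage tasks whose distributions depend only on $\sigma$, and a query task whose only sample is $\pi^*$. The losses will depend on neither. These tasks will share a minimizer, and their excess risks will satisfy
\begin{equation}\label{eq:pair}
\cE_{\text{storage }g^*}(w)+\cE_{\text{query}}(w)\ge\rho\Big(1-\frac{\ip{\sigma_{\pi^*}}{x(w)}}{\sqrt\nu}\Big)\qquad\text{for all }w\in\cW,
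\end{equation}
for a number $\rho>0$ and a fixed map $x$ from $\cW$ to the unit ball of $\R^\nu$.

We use the fact that, for every integer $K\le e^{D/16}$, the space $\R^D$ contains $K$ unit vectors with pairwise inner products at most $1/2$. Indeed, by Hoeffding's inequality, a pair of random normalized sign vectors violates this with probability at most $e^{-D/8}$, and there are fewer than $K^2/2$ pairs.

\textit{Step 2: the convex instance.} Write $w=(x,y)\in\R^\nu\times\R^{n-\nu}$, let $\cW$ be the product of the two unit balls, and let $x(w):=x$. As $n-\nu\ge n/2$, \eqref{eq:count} lets us choose unit vectors $e_\pi\in\R^{n-\nu}$ with pairwise inner products at most $1/2$. The query loss on the sample $\pi$ is
\[
\psi_\pi(w):=4(1-\ip{e_\pi}y)\ge0 .
\]
A sample of storage task $g$ is a triple $(j,i,z)$, where $(j,i)$ is uniform in $[r]\times[\nu]$ and $z\in\{\pm1\}^{b'}$ has entries $z_l=\sigma_{(g,l,j),i}$. Its loss is
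\[
\max_{l\in[b']}\big(\nu^{-1/2}-z_lx_i-\psi_{(g,l,j)}(w)\big)_+ .
\]
All losses are convex, nonnegative and $5$-Lipschitz, and samples have $b$ bits by \eqref{eq:count}.

At $w=(\sigma_{\pi^*}/\sqrt\nu,e_{\pi^*})$, the query loss is zero. The expression in parentheses is zero for the key $\pi^*$, and it is at most $2/\sqrt\nu-2\le0$ for every other key. So all risks vanish at this point, and it is a shared minimizer.

For general $w$, keep only the samples with $j=j^*$ and the term $l=l^*$, and average over $i$. The risk of storage task $g^*$ is then seen to be at least
\[
\frac1r\Big(\frac1{\sqrt\nu}-\frac{\ip{\sigma_{\pi^*}}x}\nu-\psi_{\pi^*}(w)\Big).
\]
Adding $\psi_{\pi^*}(w)$ proves \eqref{eq:pair} with $\rho=1/(r\sqrt\nu)\ge\sqrt\nu/(19S)$.

\textit{Step 3: the Lipschitz instance.} Let $K:=64r$. We claim that there are $\chi_1,\dots,\chi_K\in\{\pm1\}^r$ such that
\begin{equation}\label{eq:kashin}
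\frac1K\sum_{a=1}^K|\ip{\chi_a}y|\ge\frac14\qquad\text{for all unit vectors }y\in\R^r .
\end{equation}
Choose them independently and uniformly. The variable $\ip{\chi_a}y$ has second moment $1$ and fourth moment at most $3$, so $\E|\ip{\chi_a}y|\ge1/\sqrt3$ by H\"older's inequality. By symmetrization and contraction, the expected supremum over $y$ of the amount by which the average falls below its mean is at most $2\sqrt{r/K}=1/4$. As $1/\sqrt3-1/4>1/4$, some choice satisfies \eqref{eq:kashin}.

The left side of \eqref{eq:kashin} is the support function of the convex set $\{K^{-1}\sum_a\vartheta_a\chi_a:\vartheta\in[-1,1]^K\}$. This set therefore contains the ball of radius $1/4$. Put $\rho:=1/(4\sqrt r)\ge\sqrt{\nu/S}/18$. For each $(g,l,i)$, we can then choose $\vartheta^{g,l,i}\in[-1,1]^K$ with
\begin{equation}\label{eq:repr}
\frac1K\sum_a\vartheta_a^{g,l,i}\chi_{a,j}=\rho\,\sigma_{(g,l,j),i}\qquad\text{for all }j\in[r].
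\end{equation}

Let $\cW$ be the unit ball of $\R^n$. Since $N2^\nu\le e^{n/16}$, we can identify the pairs $(\pi,\zeta)$, where $\pi$ is a key and $\zeta\in\{\pm1\}^\nu$, with unit vectors at pairwise distances at least $1$. Call these vectors \textit{centers}.

A sample of storage task $g$ is a triple $(a,i,z)$. Here $(a,i)$ is uniform in $[K]\times[\nu]$ and, given $(a,i)$, the entries of $z\in\{\pm1\}^{b'}$ are independent with $\E z_l=\vartheta_a^{g,l,i}$. Samples have $b$ bits by \eqref{eq:count}. At a center $((g',l,j),\zeta)$, the storage loss is $-\zeta_i\chi_{a,j}z_l$ if $g'=g$, and it is $-\rho$ otherwise. At a center $(\pi,\zeta)$, the query loss on the sample $\pi^*$ is $\mathbf 1\{\pi\ne\pi^*\}$.

All these values lie in $[-1,1]$. Extend each loss to $\cW$ by
\[
\ell(w):=\min\Big\{1,\ \min_{\text{centers }o}\big(\ell(o)+4\|w-o\|\big)\Big\}.
\]
The extension is $4$-Lipschitz and keeps the values at the centers. If $o$ is a center nearest to $w$, every other center is at distance at least $1/2$ from $w$, so $\ell(w)\ge\ell(o)$. It therefore suffices to consider centers. We define $x(w):=\zeta/\sqrt\nu$, where $(\pi,\zeta)$ is a center nearest to $w$.

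By \eqref{eq:repr}, the risk of storage task $g$ at $(\pi,\zeta)$ is $-\rho\ip\zeta{\sigma_\pi}/\nu$ if the first entry of $\pi$ is $g$, and $-\rho$ otherwise. Its minimum is $-\rho$, and $(\pi^*,\sigma_{\pi^*})$ minimizes all tasks. If $\pi=\pi^*$, then \eqref{eq:pair} holds with equality. If $\pi\ne\pi^*$, its left side is at least $1\ge2\rho$, so it holds as well.

\textit{Step 4: the information bound.} For the bounds on $\cE$, present $\lfloor T/2\rfloor$ copies of the storage task and then $\lceil T/2\rceil$ copies of the query task. For the bounds on $\max_t\cE_t$, present the $T-1$ storage tasks and then the query task. We bound the error averaged over $\sigma$ and $\pi^*$, so we may fix the seed of the learner.

Its state $Y$ after the last storage task is then a function of $\sigma$ with at most $2^Q$ values, and $\overline w$ is a function of $(Y,\pi^*)$. By Pinsker's inequality and the independence of the signs,
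\[
\frac12\sum_{\pi,i}\E\big(\E[\sigma_{\pi,i}\mid Y]\big)^2\le\sum_{\pi,i}I(\sigma_{\pi,i};Y)\le I(\sigma;Y)\le Q\log2 .
\]
The key $\pi^*$ is uniform and independent of $\sigma$. The Cauchy--Schwarz inequality and \eqref{eq:count} thus give
\[
\E\ip{\sigma_{\pi^*}}{x(\overline w)}\le\Big(\frac1N\sum_\pi\E\big\|\E[\sigma_\pi\mid Y]\big\|^2\Big)^{1/2}\le\sqrt{\frac{2Q\log2}N}\le\frac{\sqrt\nu}2 .
\]
So the left side of \eqref{eq:pair} at $\overline w$ has expectation at least $\rho/2$. For the first sequence, $\E\,\cE(\overline w)\ge\lfloor T/2\rfloor\rho/2$ with $S=Ts$. For the second, $\E\max_t\cE_t(\overline w)\ge\rho/4$ with $S=2s$. These bounds hold for every seed, so some fixed $(\sigma,\pi^*)$ attains them in expectation over the seed. Finally,
\[
\rho\ge c\min\{1,\sqrt{n/S}\}\ \text{ in Step 3},\qquad\rho\ge c\min\{1/\sqrt S,\sqrt n/S\}\ \text{ in Step 2},
\]
which gives the four claims.
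\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
The lower bounds follow from Theorem \ref{thm:lower}, with $2s$ in place of $s$, and from Proposition \ref{prop:base}(b). The upper bounds follow from $\cE\le2MBT$, Proposition \ref{prop:base}(a), and Theorems \ref{thm:plain} and \ref{thm:main} with $k=1$. It remains to check that anchored rehearsal needs only $O(n\log(2Ts))$ bits beyond its buffer. The stepsizes are determined by $m$ and $s$, so only the two vectors must be rounded.

After each task, round the iterate to a fixed $(B/T)$-net of $\cW$. It remains a function of the earlier streamed samples. Each rounding changes $\|u_{i+1}-u\|^2$ by at most $4B^2/T$, so the right side of \eqref{eq:regret} grows by at most $2MB\sqrt V$ in total. This affects only the constants.

After each task, also round $v$ to a fixed $M/(Ts)^2$-net of the ball of radius $3TM$. The exact vector has norm at most $2TM$, and the accumulated error $v'$ satisfies $\|v'\|\le M/(Ts^2)$. Let $\mu$ and $\mu'$ be the outputs without and with this error. In Lemma \ref{lem:gibbs}(b) we then have $J\le\beta\|v'\|\|\mu-\mu'\|$ and $\|\mu-\mu'\|\le B\sqrt{J/n}$. Hence $\|\mu-\mu'\|\le\beta B^2\|v'\|/n$. As $\cE$ is $TM$-Lipschitz, it changes by at most $MB/(40s\sqrt n)$. Both nets have cardinality $\exp(O(n\log(2Ts)))$, which completes the proof.
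\end{proof}

\end{document}
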